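# Clustering by Diameters Is NP-Hard for Three Clusters in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning points of $\mathbb{R}^d$ into $k$ clusters so as to minimize the largest cluster diameter, or the sum of the $\alpha$-th powers of the diameters, when $d$ and $k$ are both constant. Polynomial-time algorithms have long been known for $k\le 2$ and for $d\le 2$. We prove that the next case, three clusters in $\mathbb{R}^3$, is NP-hard for the largest diameter and for every $\alpha>\log_2 3$. With five clusters in $\mathbb{R}^3$ the problem is NP-hard for every $\alpha>1$, whereas $\alpha=1$ is known to be polynomial for every fixed $k$. Some restriction on $\alpha$ is needed for three clusters: we give a polynomial-time algorithm for rational $1\le\alpha\le 1.1$ in every fixed dimension.

## 1 Introduction

Most clustering problems are NP-hard, but many become tractable when the number of clusters and the dimension are both fixed. The usual reason is that an optimal cluster has a short description, such as a center and a radius or a few separating hyperplanes. This paper shows that clustering by diameters is an exception.

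A *$k$-clustering* of a finite set $X\subset\mathbb{R}^d$ is a partition of $X$ into $k$ possibly empty clusters $C_1,\dots,C_k$. The diameter of a cluster is the largest Euclidean distance between two of its points, and is zero for the empty cluster. For a constant $\alpha\ge1$, the *$\alpha$-cost* of the clustering is $\sum_c \operatorname{diam}(C_c)^\alpha$. We call the problem of minimizing it *$\alpha$-diameter $k$-clustering*. In *max-diameter $k$-clustering* the objective is $\max_c\operatorname{diam}(C_c)$.

Bilò, Caragiannis, Kaklamanis and Kanellopoulos [6] studied the sum of the $\alpha$-th powers of the cluster radii. They gave approximation schemes in fixed dimension and proved NP-hardness in the plane for $\alpha\ge2$, with $k$ part of the input. They left open the complexity of the Euclidean problems with $\alpha=1$, both for radii and for diameters. Gibson et al. [11] later solved the radius problem exactly, assuming that costs can be compared efficiently. For fixed $k$, radii are easy for every $\alpha$, because there are only polynomially many relevant balls. A set of given diameter has no such description, so for diameters even fixed $k$ needs an argument.

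Three such arguments are known.

- Hansen and Jaumard [13] handle $k=2$.
- Capoyleas, Rote and Woeginger [8] handle every fixed $k$ in the plane, for every monotone function of the diameters, by showing that optimal clusters can be separated by lines.
- Behsaz and Salavatipour [4] handle $\alpha=1$ for every fixed $k$ in any metric space. Grandoni et al. [12] improved the running time to $n^{k+O(1)}$.

The earlier hardness results that we know of let $k$ or the dimension grow. Max-diameter clustering is NP-hard in the plane when $k$ is part of the input [9]. Fleischmann et al. [10] showed that it is hard to approximate for $k=3$, already in dimension $O(\log n)$. Banerjee et al. [2] give hardness results for powers of diameters in general metrics. Alon et al. [1] had remarked that max-diameter clustering can be solved in time $(O(n))^{dk^2}$, and withdrew the remark in 2023 in view of [10]. That result does not exclude a running time $n^{f(d,k)}$. To our knowledge, the complexity was open for every fixed $k\ge3$ and $d\ge3$.

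We show that max-diameter clustering is NP-hard in all these cases. The same holds for the $\alpha$-cost when $\alpha>\log_2 3$, which includes the area-like cost $\alpha=2$. For every $\alpha>1$, five clusters in $\mathbb{R}^3$ suffice for hardness. For three clusters we also give a polynomial-time algorithm when $\alpha\le1.1$.

Our instances consist of a fixed set of points together with tiny clouds placed around a constant number of planar *sites*. Some pairs of sites are exactly one cluster diameter apart, and second-order perturbations decide which points of their clouds are too far from each other. Perturbations of this kind were used by Bonamy et al. [7] to prove hardness of maximum clique for unit balls in $\mathbb{R}^4$. We wind a planar formula around a cycle of sites, in the way that leveled planar graphs are wound around three tracks [3].

The paper is organized as follows. Section 2 states the results and gives the algorithm. Section 3 presents the reduction. It relies on two *Structure Lemmas*, which are proved in Section 4. Section 5 lists the remaining cases.

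## 2 Complexity Results

In algorithmic statements $\alpha$ is rational, so that the costs of two $k$-clusterings can be compared in polynomial time for fixed $k$. We begin with the positive result.

**Theorem 1.** *For every fixed $d$ and every fixed rational $\alpha\in[1,1.1]$, $\alpha$-diameter 3-clustering in $\mathbb{R}^d$ is solvable in polynomial time.*

*Proof.* Guess the diameters $D_1\ge D_2\ge D_3$ of the optimal clusters $C_1,C_2,C_3$. Also guess a $(D_c/1000)$-net of each $C_c$; its size is bounded by a function of $d$. Let $Z_c$ consist of the points of $X$ within distance $D_c/1000$ of this net. For the correct guess, $C_c\subseteq Z_c$ and $\operatorname{diam}(Z_c)\le\Delta_c:=1.002D_c$.

We look for a clustering whose $c$-th cluster lies in $Z_c$ and has diameter at most $D_c$. Call the points of $Z_1\cap(Z_2\cup Z_3)$ *shared*.

If no point lies in all three sets $Z_c$, this is an instance of 2-SAT. Suppose next that no two shared points are more than $D_1$ apart. The points that lie only in $Z_1$ must go to cluster 1. Add to that cluster every shared point that is within $D_1$ of all of them, which preserves solvability. The other points cannot join cluster 1, so 2-SAT applies again. We discard every guess to which neither case applies, and output the best clustering found.

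It remains to show that the correct guess is not discarded. Otherwise the three sets have a common point, and two shared points $x,y$ have $|x-y|>D_1$. Scale so that $\Delta_1=1$, and put $s=\Delta_2+\Delta_3$. The common point gives $\operatorname{diam}(X)\le2$ and $\operatorname{diam}(Z_2\cup Z_3)\le s$. In particular $s>0.99$.

Since $|x-y|^2/4>0.249$, a point within distance $r$ of both $x$ and $y$ is within $\sqrt{r^2-0.249}$ of their midpoint. If $s\le1.23$, it follows that
$$\operatorname{diam}(X)\le\max\left\{1,\ s,\ \sqrt{0.751}+\sqrt{s^2-0.249}\right\}\le s+0.77\le0.9(1+s).$$
If $s>1.23$, then $\operatorname{diam}(X)\le2\le0.9(1+s)$ as well. Thus $\operatorname{diam}(X)\le0.902\sum_cD_c$. On the other hand,
$$\Big(\sum_cD_c^\alpha\Big)^{1/\alpha}\ge3^{1/\alpha-1}\sum_cD_c\ge0.904\sum_cD_c .$$
A single cluster would be cheaper than the optimum, a contradiction. □

Our main results are the following. Both hold for integer coordinates bounded by a polynomial, and both exclude a fully polynomial-time approximation scheme unless P = NP.

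**Theorem 2.** *For every fixed $k\ge3$, max-diameter $k$-clustering in $\mathbb{R}^3$ is NP-hard. So is $\alpha$-diameter $k$-clustering in $\mathbb{R}^3$, for every fixed $\alpha>\log_2 3$.*

**Theorem 3.** *For every fixed $k\ge5$ and $\alpha>1$, $\alpha$-diameter $k$-clustering in $\mathbb{R}^3$ is NP-hard.*

Combining them with [4,8,13] gives a classification.

**Corollary 1.** *Assume P ≠ NP, and fix $d$, $k$ and a rational $\alpha\ge1$.*

1. *Max-diameter $k$-clustering in $\mathbb{R}^d$ is polynomial if and only if $d\le2$ or $k\le2$. The same holds for the $\alpha$-cost when $\alpha>\log_23$.*
2. *For $k\ge5$, $\alpha$-diameter $k$-clustering in $\mathbb{R}^d$ is polynomial if and only if $d\le2$ or $\alpha=1$.*

## 3 The Reduction

We reduce from planar monotone 3-SAT, which is NP-complete by de Berg and Khosravi [5]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing. The variables are disjoint segments of a horizontal line. Each positive clause is a horizontal segment above this line and each negative clause is one below it. Vertical *legs* join the clauses to their variables. By doubling legs, we assume that each clause has exactly three.

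### 3.1 A coloring problem on a grid

Number the clauses on each side $1,2,\dots$ by distance from the line. A leg that runs between two legs of a clause then belongs to a clause with a smaller number.

Let $h=4m+2$, where $m$ is the number of clauses. We use a grid with rows $1,\dots,2h$, from top to bottom, and columns $1,\dots,w$. The variables lie between rows $h$ and $h+1$. Give the legs distinct even columns in their left-to-right order. The legs of different variables then lie in disjoint blocks of columns, each with an integer center.

Some grid positions $(t,i)$ will be *cells*, each with a *list* contained in $\{1,2,3\}$. The *span* with center $(t,i)$ and integer radius $r\ge0$ is the set of cells $(t,j)$ with $|j-i|\le r$. We leave enough empty columns on both sides that every span used has $1\le i-r$ and $i+r\le w$. The cells must be colored from their lists, subject to constraints of two kinds.

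- A *step* at $(t,i)$ consists of an upper span centered at $(t,i)$ and a lower span centered at $(t+1,i)$. It is violated if color 1 occurs in the upper span and color 2 occurs in the lower span.
- A *bar* $(x,x')$ of color $c\in\{1,2\}$ consists of two cells in one row. It is violated if $x$ has color $c$ and $x'$ has color 3.

Consider the negative clause numbered $e$, with legs in columns $i<j<l$, and put $t=h+4e-2$. Its first leg has cells in rows $h+1,\dots,t$. The other two have cells in rows $h+1,\dots,t+2$. All lists are $\{1,2\}$, except that $(t,j)$ has list $\{1,2,3\}$ and $(t+2,l)$ has list $\{2,3\}$. Consecutive cells of a leg are joined by a step with both radii zero. There are two bars of color 1,
$$\big((t,i),(t,j)\big)\qquad\text{and}\qquad\big((t+2,j),(t+2,l)\big).$$

Positive clauses get the same gadget, reflected in the variable line and with colors 1 and 2 exchanged. Note that the definition of a step is invariant under this symmetry. Finally, each variable gets one step between rows $h$ and $h+1$, whose two spans cover its block.

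**Lemma 1.** *The cells can be colored without violating a constraint if and only if the formula is satisfiable.*

*Proof.* Given a valid coloring, call a variable true if color 1 occurs in the upper span of its step. The cells of its lower span then all have color 1, and color 1 propagates down a leg as long as the lists are $\{1,2\}$.

Suppose that all variables of a negative clause are true. Then $(t,i)$ has color 1, and neither $(t,j)$ nor $(t+2,l)$ has color 2. The first bar forces color 1 on $(t,j)$, and hence on $(t+2,j)$. Since $(t+2,l)$ has color 3, the second bar is violated. The upper span of a false variable has only color 2, so the symmetric argument applies to positive clauses.

Conversely, given a satisfying assignment, color the legs of true variables 1 and those of false variables 2. In each negative clause choose a leg of a false variable. Recolor the cells $(t,j),(t+1,j),(t+2,j),(t+2,l)$ with $(3,2,2,3)$, $(2,2,2,3)$ or $(1,1,1,2)$, according as the first, second or third leg was chosen. Treat positive clauses symmetrically. No constraint is violated. □

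We record some properties of the construction. Each span of a step is a single cell or contains only cells with list $\{1,2\}$. In a bar $(x,x')$, the cell $x$ has list $\{1,2\}$ and is the last cell of its leg, and no cell lies between $x$ and $x'$. Different bars are at least two rows apart, and none is in row $h$ or $h+1$.

### 3.2 Frames

A *frame* consists of compact *bodies* $K_1,\dots,K_k\subset\mathbb{R}^3$ with diameters $D_1,\dots,D_k>0$, and finitely many *sites*, which are points of the bodies in the plane $z=0$. The *palette* of a site $a$ is $\{c:a\in K_c\}$. Two sites of $K_c$ at distance exactly $D_c$ are *neighbors* and form a *link of color $c$*. A link may have several colors. We require the following.

- Each $K_c$ has two *marked points* at distance $D_c$. They lie in no other body, and their distance from each site of $K_c$ is less than $D_c$.
- The origin $S$ is a site, and all its neighbors have positive $y$-coordinate.
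- Every other site has one neighbor, or two neighbors that are not collinear with it.

Put $T=\sum_cD_c^\alpha$. Consider covers of $\bigcup_cK_c$ by $k$ closed, possibly empty sets with $\sum_c\operatorname{diam}(E_c)^\alpha\le T$. The frame is *rigid for $\alpha$* if every such cover can be numbered so that $E_c$ contains no site and no marked point outside $K_c$.

We use two frames, both with algebraic coordinates. Write $[r,\varphi]$ for the point of the plane $z=0$ with polar coordinates $r,\varphi$.

**The frame $F_3$.** The sites are $S$ and
$$B_1=[1,30^\circ],\quad P=[1,60^\circ],\quad B_3=[1,90^\circ],\quad Q=[1,120^\circ],\quad B_2=[1,150^\circ].$$
The bodies $K_1,K_3,K_2$ contain, respectively, the arcs of the unit circle from $0^\circ$ to $60^\circ$, from $60^\circ$ to $120^\circ$, and from $120^\circ$ to $180^\circ$. Besides its arc, $K_c$ consists of $S$ and the marked points $B_c/\sqrt3\pm(0,0,\frac12)$. All three diameters are 1, and the marked points are within $\sqrt{7/12}$ of the sites of their body.

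The palettes of $S,P,Q,B_c$ are $\{1,2,3\},\{1,3\},\{2,3\},\{c\}$. The links are $SP$ (colors 1 and 3), $SQ$ (colors 2 and 3), $PQ$ (color 3) and $SB_c$ (color $c$).

**The frame $F_5$.** Let $\eta>0$ be a small rational number and $D_c=\eta^{c-1}$ for $c=1,\dots,5$. The sites are $S$,
$$B_1=[D_1,80^\circ],\quad B_2=[D_2,175^\circ],\quad B_3=[D_3,5^\circ],\quad U=[D_1,75^\circ],\quad W=[D_3,20^\circ],$$
and three more sites $W',A,U'$, defined as follows.

Obtain $W'$ by rotating $W$ counterclockwise about $S$ until $|WW'|=D_5$. Let $O$ divide the segment $SU$ in the ratio $D_2:D_4$. Rotate this segment clockwise about $O$ until $S$ has moved a distance $D_2$, and call the result $AU'$. Then $|SA|=D_2$, $|UU'|=D_4$ and $|AU'|=1$, while $|SU'|,|AU|<1$ by the triangle inequality through $O$. As $\eta\to0$, the directions of $A$, $U'-U$ and $W'-W$ tend to $165^\circ$, $345^\circ$ and $110^\circ$.

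The body $K_c$ consists of a closed vertical disk $\Omega_c$ and the sites in the table below. The horizontal diameter of $\Omega_c$, its *axis*, runs from $s_c$ to $s_c+D_ce_c$, where $e_c$ is a unit vector. The marked points are the top and the bottom of the disk.

| $c$ | $s_c$ | direction of $e_c$ | sites of $K_c$ | links of color $c$ |
|---|---|---|---|---|
| 1 | $S$ | $115^\circ$ | $S,B_1,U,U',A$ | $SB_1,\ SU,\ U'A$ |
| 2 | $S$ | $215^\circ$ | $S,B_2,A$ | $SB_2,\ SA$ |
| 3 | $S$ | $345^\circ$ | $S,B_3,W,W'$ | $SB_3,\ SW,\ SW'$ |
| 4 | $U$ | $30^\circ$ | $U,U'$ | $UU'$ |
| 5 | $W$ | $65^\circ$ | $W,W'$ | $WW'$ |

For small $\eta$, every site $a\ne s_c$ of $K_c$ has $|a-s_c|\le D_c$, and $a-s_c$ makes an angle smaller than $60^\circ$ with $e_c$. So $a$ is closer than $D_c$ to the far end of the axis. The squared distance from a site to a point of $\Omega_c$ is at most a convex combination of its squared distances to the two ends of the axis. For a marked point it is their average.

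Distances between sites of $K_c$, other than the listed links, are less than $D_c$. For $AB_1$ this holds because the angle $ASB_1$ tends to $85^\circ$. Hence $\operatorname{diam}(K_c)=D_c$, and $F_5$ is a frame.

### 3.3 Attaching points to the sites

Let $\varepsilon>0$ be small. A point $p$ *attached* to the site $a$ has the form
$$p=a+\varepsilon^2\xi_p+(0,0,\varepsilon\zeta_p),$$
where $\xi_p$ is a horizontal vector and $\zeta_p$ is the *height* of $p$. For a neighbor $b$ of $a$, put
$$\sigma_p(b)=2(a-b)\cdot\xi_p+\zeta_p^2 .$$
If $q$ is attached to $b$, then
$$|p-q|^2=|a-b|^2+\varepsilon^2\Phi(p,q)+\varepsilon^4|\xi_p-\xi_q|^2,\qquad \Phi(p,q)=\sigma_p(b)+\sigma_q(a)-2\zeta_p\zeta_q. \tag{1}$$
We call the pair $p,q$ *long* if $\Phi(p,q)>0$. At a site other than $S$, the link directions are linearly independent. There we may prescribe $\zeta_p$ and the values $\sigma_p(b)$ freely, and solve for $\xi_p$.

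Let $\theta=1+1/h$, $N=h(w+1)$ and $\ell(t,i)=\theta^t(N+i)$. Each position $(t,i)$ gets a *label* $\pm\ell(t,i)$, with a sign that is constant along each row and is specified below. Since $\theta^{2h}<8$, labels are polynomially bounded. Since $\theta N=N+w+1$, the values $\ell(t,i)$ are pairwise at least 1 apart.

Consider a span in row $t$ with radius $r$. Let $\mu$ be the label of its center, and let $R=\theta^t(r+\frac12)$. Again by $\theta N=N+w+1$, a cell with label $\lambda$ satisfies $|\lambda-\mu|\le R-\frac12$ if it is in the span, and $|\lambda-\mu|\ge R+\frac12$ otherwise.

Fix a constant $\kappa$ such that $\kappa_b:=2\kappa b_y-1\ge1$ for all neighbors $b$ of $S$. We represent the cell with label $\lambda$ by the point attached to $S$ with $\zeta=\lambda$ and $\xi=(0,\kappa\lambda^2,0)$. It has $\sigma(b)=-\kappa_b\lambda^2$. All other points are placed by two rules.

*Span rule.* A point $q$ attached to a neighbor $b$ of $S$ *watches* the span with parameters $\mu,R$ if $\zeta_q=-\kappa_b\mu$ and $\sigma_q(S)=\kappa_b(R^2-\mu^2)$. For a cell $p$ with label $\lambda$,
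$$\Phi(p,q)=\kappa_b\big(R^2-(\lambda-\mu)^2\big).$$
So $q$ forms long pairs with exactly the cells of the span.

*Matching rule.* Let $ab$ be a link not containing $S$. Each point attached to $a$ or $b$ will have an *address* $\nu$, which is a label. Its height will be $g_a\nu$ or $g_b\nu$, respectively, where $g_ag_b\le-1$. We set its value of $\sigma$ for this link to $|g_ag_b|(\frac14-\nu^2)$. Then
$$\Phi(p,q)=|g_ag_b|\big(\tfrac12-(\nu_p-\nu_q)^2\big).$$
So a pair on this link is long exactly when its addresses are equal.

Under both rules $|\Phi|\ge\frac14$, and all $\xi_p$ and $\zeta_p$ are polynomially bounded.

A coloring of the attached points is *proper* if each point has a color from the palette of its site, and no long pair is monochromatic in a color of its link.

**Lemma 2.** *For each of $F_3$ and $F_5$, polynomially many points can be attached by these rules so that they have a proper coloring if and only if the formula is satisfiable.*

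*Proof.* In both frames, for each cell and each color $c\in\{1,2,3\}$ missing from its list, attach to $B_c$ a point that watches only this cell. This enforces the lists. It remains to enforce the steps and bars of Lemma 1.

*The frame $F_3$.* Give $(t,i)$ the label $(-1)^t\ell(t,i)$. Moving down one row multiplies a label by $-\theta$. A point at $P$ with address $\nu$ will watch a span whose center has label $\nu$. A point at $Q$ with address $\nu$ will watch a span whose center has label $-\theta\nu$. Thus $g_P=-\kappa_P$ and $g_Q=\theta\kappa_Q$, and the matching rule applies to $PQ$.

For a step, attach a point to $P$ watching the upper span and a point to $Q$ watching the lower span. They have equal addresses. The upper span cannot contain both colors 1 and 3, so the first point has a color compatible with the cells. It is forced to take color 3 exactly when color 1 occurs in that span. Likewise, the second point is forced to take color 3 exactly when color 2 occurs in the lower span. They cannot both take color 3, so they can be colored exactly when the step is not violated.

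For a bar $(x,x')$ of color 1, attach one point to $P$ watching the span $\{x,x'\}$, centered halfway between the two cells. It can be colored unless both 1 and 3 occur in the span. As $x$ has list $\{1,2\}$, this is the constraint of the bar. For a bar of color 2, use $Q$ instead. The center of the span holds no cell and is not in row $h$ or $h+1$, so no other point has the same address.

*The frame $F_5$.* We use a second copy of the grid, whose positions carry a star. Give $(t,i)$ the label $\ell(t,i)$ and $(t,i)^*$ the label $-\ell(t,i)$.

For a step in either copy, let $\nu$ be the label of its upper center. Attach three points with address $\nu$: one to $U$ watching the upper span, one to $U'$ with height $\nu$, and one to $A$ watching the lower span. The factors $g_U=-\kappa_U$, $g_{U'}=1$, $g_A=-\theta\kappa_A$ alternate in sign, as the matching rule requires. If color 1 occurs in the upper span, the three points must have colors $4,1,2$. This is proper exactly when color 2 does not occur in the lower span. If color 1 does not occur in the upper span, the colors $1,4,1$ are proper.

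We can also *tie* a cell $v$ to the cell $v^*$, which forbids color 3 on both at once. Attach a point to $W$ watching $v$ and a point to $W'$ watching $v^*$, both having the label of $v$ as address. Here $g_W=-\kappa_W$ and $g_{W'}=\kappa_{W'}$. The two points cannot both take color 5, so they can be colored exactly when $v$ and $v^*$ do not both have color 3.

Steps and ties simulate bars. Let $x=(t,i)$ and $x'=(t,j)$ form a bar of color 1. Create the cells $y=(t+1,i)$ and $y^*$ with list $\{2,3\}$, and the cell $x'^*$ with list $\{1,3\}$. Add a step at $(t,i)$ with radii zero, and a step at $(t,i)^*$ with upper radius $|i-j|$ and lower radius zero. Tie $y$ to $y^*$ and $x'$ to $x'^*$. Bars are at least two rows apart, so the spans of the second step are $\{x'^*\}$ and $\{y^*\}$. Now
$$x=1\ \Rightarrow\ y=3\ \Rightarrow\ y^*=2\ \Rightarrow\ x'^*=3\ \Rightarrow\ x'\ne3 .$$
Conversely, we can color $(y,y^*,x'^*)$ with $(2,3,1)$ if $x\ne1$, and with $(3,2,3)$ if $x'\ne3$. Bars of color 2 are symmetric. □

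### 3.4 From frames to finite instances

The next lemma replaces the bodies by a finite set that does not depend on the formula.

**Lemma 3.** *Let the frame be rigid for $\alpha$. There are $\gamma>0$ and finite sets $Y_1,\dots,Y_k$ with the following properties.*

1. *$Y_c$ contains the marked points of $K_c$ and has diameter $D_c$. Each of its points is at distance less than $D_c$ from each site of $K_c$.*
2. *Let $X$ consist of $\bigcup_cY_c$ and finitely many attached points, each within $\gamma$ of its site. Every $k$-clustering of $X$ with $\alpha$-cost at most $T+\gamma$ can be numbered so that cluster $c$ contains both marked points of $K_c$, and contains attached points only from sites of $K_c$.*

*Proof.* The midpoint $o_c$ of the marked points is within $\frac{\sqrt3}{2}D_c$ of all of $K_c$. For $n\ge2$, take a finite $\frac1n$-net of $K_c$ and shrink it toward $o_c$ by the factor $1-\frac1n$. Adding the marked points gives a set $Y_c^n$. It has property 1 by convexity of the distance.

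Suppose that for every $n$, property 2 fails for these sets and $\gamma=1/n$. Choose a violating clustering for each $n$. Pass to a subsequence along which each cluster is always empty or converges in the Hausdorff metric. The limits cover all bodies and have $\alpha$-cost at most $T$. Number them as in the definition of rigidity.

Each of the finitely many sites and marked points outside $K_c$ has positive distance from the $c$-th limit. Hence the chosen clusterings satisfy the conclusion of property 2 for large $n$, a contradiction. □

For our two frames the nets can be chosen with algebraic coordinates. The sets $Y_c$ and the number $\gamma$ are constants of the reduction.

*Proof of Theorems 2 and 3.* If $\log_23<\alpha\le2$, the frame $F_3$ is rigid by Lemma 4 below. If $1<\alpha<2$, the frame $F_5$ is rigid for a suitable $\eta$ by Lemma 5. In either case, let $X$ consist of the sets $Y_c$ and the attached points of Lemma 2.

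Choose $\varepsilon$ inverse polynomial in the size of the formula, and small enough for three conditions. The last term of (1) is always at most $\varepsilon^2/4$. Attached points are within $\gamma$ of their sites. Every distance less than $D_c$ among $Y_c$ and the sites of $K_c$ stays less than $D_c$ when sites are replaced by attached points.

If the formula is satisfiable, take a proper coloring and add the points of color $c$ to $Y_c$. By (1), a pair on a link that is not long is no longer than the link. So the $c$-th cluster has diameter exactly $D_c$, and the cost is $T$.

If the formula is unsatisfiable, consider a clustering of cost at most $T+\gamma$. By Lemma 3, its $c$-th cluster has diameter at least $D_c$, and it colors the attached points from their palettes. This coloring is not proper. By (1), some cluster $c$ therefore has squared diameter at least $D_c^2+\varepsilon^2/4$. So the optimum is at least $T+\Omega(\varepsilon^2)$.

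For $F_3$ and $\alpha=2$, we thus distinguish instances with three clusters of diameter at most 1 from instances in which the mean squared diameter is always at least $1+\Omega(\varepsilon^2)$. By the power mean inequality, the same instances have a gap $\Omega(\varepsilon^2)$ for every $\alpha>2$ and for the largest diameter.

All gaps are inverse polynomial. They survive rounding the coordinates to a sufficiently fine grid of inverse polynomial spacing, after which we scale to integers. This gives NP-hardness and excludes a fully polynomial-time approximation scheme.

Finally, to increase $k$ by one, add a point at distance more than $2\operatorname{diam}(X)$ from $X$. It forms a singleton in every nearly optimal clustering. This completes Theorem 2, which in turn covers Theorem 3 for $\alpha\ge2$. □

## 4 The Structure Lemmas

It remains to prove that the frames are rigid.

**Lemma 4 (Structure Lemma for three clusters).** *The frame $F_3$ is rigid for every $\alpha$ with $\log_23<\alpha\le2$.*

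*Proof.* Let $f(\varphi)=(2\sin\frac\varphi2)^\alpha$, which is increasing on $[0,\pi]$. We first show that nonnegative angles with sum $\pi$ satisfy
$$f(\varphi_1)+f(\varphi_2)+f(\varphi_3)\ge3, \tag{2}$$
with equality only if all three equal $\pi/3$.

If one angle is zero, the sum has the form $2^\alpha(\sin^\alpha\psi+\cos^\alpha\psi)\ge2^\alpha>3$. So the minimum is attained in the interior, where the three values $f'(\varphi_i)$ agree. The function $f'$ is a positive multiple of $\sin^{\alpha-1}\frac\varphi2\cos\frac\varphi2$. It is strictly log-concave and takes each value at most twice, so two angles coincide.

The three chords are then $x,x,2-x^2$ for some $0<x<\sqrt2$, and the sum is $g(x)=2x^\alpha+(2-x^2)^\alpha$. The sign of $g'(x)$ is opposite to that of
$$u(x)=(2-\alpha)\ln x+(\alpha-1)\ln(2-x^2).$$
The function $u$ is strictly concave, with $u(1)=0$ and $u'(1)=4-3\alpha<0$. Hence $g$ increases on a possibly empty initial interval, then decreases until $x=1$, and then increases. Since $g(0)=2^\alpha>3=g(1)$, this proves (2) and its equality case.

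Now let $E_1,E_2,E_3$ be a closed cover of cost at most 3. For each set, take the smallest subarc of the upper unit semicircle that contains all its points on that semicircle. These subarcs have total angle at least $\pi$, and a set whose subarc has angle $\varphi$ costs at least $f(\varphi)$. By (2), all three angles are $\pi/3$ and all three diameters are 1. The subarcs therefore tile the semicircle. As the sets are closed, we can number them so that $E_c$ contains the arc of $K_c$.

Seen from $S$, a site outside $K_c$ makes an angle of at least $90^\circ$ with an endpoint of this arc. So does a marked point outside $K_c$. Each is therefore more than 1 away from that endpoint and is not in $E_c$. □

For $\alpha<\log_23$, three clusters of equal diameter with a common point cost more than their union. This is why $F_5$ uses widely different scales.

**Lemma 5 (Structure Lemma for five clusters).** *For every $\alpha$ with $1<\alpha<2$, the frame $F_5$ is rigid for all sufficiently small $\eta$.*

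*Proof.* Asymptotic notation refers to $\eta\to0$ and is uniform over all covers. Put $D_6=\eta^5$. The *depth* of a point $x\in\Omega_c$ is $(x-s_c)\cdot e_c$, and $\bar x$ denotes the projection of a point $x$ to the plane $z=0$. The following facts are read off from the directions in the table.

(a) For distinct $c,c'\in\{1,2,3\}$, a point $x\in\Omega_{c'}$ of depth $t$ has $x\cdot e_c\le-t/6$.

(b) A point $x$ of depth $t$ has $|\bar x|\ge D_1+t/2$ if $x\in\Omega_4$, and $|\bar x|\ge D_3+t/2$ if $x\in\Omega_5$.

(c) Every $x\in\Omega_5$ has $x\cdot e_1\le-D_3/20$ and $x\cdot e_2\le-D_3/20$.

(d) The distance from $\Omega_4$ to every other disk is at least $1/2$. The distance from $\Omega_5$ to every other disk is at least $D_3/20$.

Consider a closed cover of cost at most $T$. We prove the following by induction on $j=0,\dots,5$.

> $(H_j)$ The sets can be numbered so that, for each $c\le j$, the set $E_c$ contains two antipodal points of $\Omega_c$ and meets every other disk only at depth $o(D_{j+1})$.

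The statement $(H_0)$ is empty. Assume $(H_{j-1})$.

*Finding $E_j$.* The sets $E_j,\dots,E_5$ have total cost at most $(1+o(1))D_j^\alpha$. They cover all but an $o(1)$ fraction of the area of $\Omega_j$. By the isodiametric inequality, a planar set of diameter $\rho$ has area at most $\pi\rho^2/4$. So their squared diameters sum to at least $(1-o(1))D_j^2$.

Let $E_j$ have the largest diameter $\rho$ among them. Then
$$\rho^{2-\alpha}(1+o(1))D_j^\alpha\ge(1-o(1))D_j^2 .$$
Hence $\rho\ge(1-o(1))D_j$, and the later sets have diameter $o(D_j)$.

Consider the antipodal pairs of $\Omega_j$ within $30^\circ$ of the vertical. Their depths are at least $D_j/4$, so the earlier sets miss them. The at most four later sets cannot meet all these pairs. So $E_j$ contains one of them.

We now have $\operatorname{diam}(E_c)\ge D_c$ for all $c\le j$. The cost bound shows that the later sets have diameter $O(D_{j+1})$, and that $\operatorname{diam}(E_c)^\alpha\le D_c^\alpha+O(D_{j+1}^\alpha)$ for $c\le j$. Since $\alpha>1$,
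$$\operatorname{diam}(E_c)\le D_c+o(D_{j+1})\qquad(c\le j). \tag{3}$$
If $4\le c\le j$, then $E_c$ misses all other disks by (d). From now on let $c\le\min\{j,3\}$.

*The far end of the axis.* No set among $E_1,\dots,E_j$ other than $E_c$ meets $\Omega_c$ at depth $D_c/2$ or more. For the sets before $E_j$ this follows from $(H_{j-1})$. If $j\ne c$, the set $E_j$ either lies within $O(D_j)$ of $S$ or misses $\Omega_c$.

The later sets cover a length $O(D_{j+1})$ of the boundary circle of $\Omega_c$. So $E_c$ contains a point of this circle at arc distance $O(D_{j+1})$ from the far end of the axis. Its depth is $D_c-O(D_{j+1}^2/D_c)=D_c-o(D_{j+1})$. By (3),
$$x\cdot e_c\ge-o(D_{j+1})\qquad\text{for all }x\in E_c. \tag{4}$$
By (a), $E_c$ meets the other disks among $\Omega_1,\Omega_2,\Omega_3$ only at depth $o(D_{j+1})$.

*The near end of the axis.* The last conclusion holds for all $c\le\min\{j,3\}$. Hence the sets among $E_1,\dots,E_j$ other than $E_c$ meet $\Omega_c$ only at depth $o(D_{j+1})$. Follow the boundary circle from $S$ past this depth, and then for a further arc length $O(D_{j+1})$. We reach a point missed by the later sets, and its depth is still $o(D_{j+1})$. This point lies in $E_c$, and its projection is within $o(D_{j+1})$ of $S$. By (3),
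$$|\bar x|\le D_c+o(D_{j+1})\qquad\text{for all }x\in E_c .$$

By (b), $E_1$ meets $\Omega_4$, and $E_3$ meets $\Omega_5$, only at depth $o(D_{j+1})$. The sets $E_2$ and $E_3$ miss $\Omega_4$. If $j\ge4$, then $E_1$ and $E_2$ miss $\Omega_5$ by (c) and (4). If $j\le3$, all of $\Omega_5$ has depth at most $D_5=o(D_{j+1})$. This proves $(H_j)$.

*Conclusion.* By $(H_5)$ and the cost bound, $\operatorname{diam}(E_c)=D_c$ for every $c$. Moreover, the marked points of $K_c$ and the far end of its axis lie in $E_c$ only. It remains to exclude the sites outside $K_c$.

The sets $E_3,E_4,E_5$ are too small to reach any site outside their own bodies. The set $E_2$ is too small to reach $B_1,U,U'$. Hence $B_1\in E_1$. The angle $B_1SB_2$ is $95^\circ$, so $|B_1B_2|>1$ and $B_2\notin E_1$.

Finally, let $c\in\{1,2\}$. Each of $B_3,W,W'$ has negative inner product with $e_c$. It is therefore more than $D_c$ away from the far end of the axis of $\Omega_c$, and is not in $E_c$. □

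## 5 Extensions and Open Problems

The reduction for $F_3$ applies to other objectives. It proves NP-hardness for any monotone function of three diameters that is at least their quadratic mean and equals it when the diameters are equal. The mean of the two largest diameters is not covered by this condition, and a classification of all symmetric norms would be of interest.

For max-diameter clustering, Corollary 1 settles all fixed $k$ and $d$. For the $\alpha$-cost in fixed dimension $d\ge3$, we leave two cases open. The first is $k=3$ with $1.1<\alpha\le\log_23$, and we do not claim that either endpoint is sharp. The second is $k=4$ with $1<\alpha\le\log_23$. Our results concern fixed $k$, and do not address the question of [6] on the plain sum of diameters when $k$ is part of the input.
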